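# Phaseless sampling of the short-time Fourier transform without product structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grohs, Liehr and Shafkulovska showed that functions supported in a compact set $K\subseteq\mathbb R^d$ are determined by their spectrogram on a product $\Lambda\times\Gamma$, provided that certain systems of translates and of exponentials are complete. We remove both the product structure and the assumption on translates, for every window whose Fourier transform decays faster than all exponentials. For such windows, every sufficiently dense subset of a strip in phase space is a uniqueness set, and in particular so is every sufficiently fine lattice. In the frequency direction, any covering radius below $1/(4\operatorname{diam}K)$ suffices. The constant $1/4$ is sharp, and no fixed exponential rate of decay can replace the assumption on the window.

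## 1. Introduction

Given a window $g\in L^2(\mathbb R^d)$, the short-time Fourier transform (STFT) of $f\in L^2(\mathbb R^d)$ is
$$V_gf(x,\xi)=\int_{\mathbb R^d}f(t)\overline{g(t-x)}e^{-2\pi i\xi\cdot t}\,dt .$$
In ptychography and related imaging methods one measures only $|V_gf|$, and only on a subset of $\mathbb R^{2d}$. Such data cannot separate $f$ from $h=cf$ with $|c|=1$. We write $f\sim h$ in this case.

**Definition 1.1.** We call $U\subseteq\mathbb R^{2d}$ a *uniqueness set for $X\subseteq L^2(\mathbb R^d)$ with window $g$* if any $f,h\in X$ with $|V_gf|=|V_gh|$ on $U$ satisfy $f\sim h$.

For $X=L^2(\mathbb R)$ no lattice has this property, whatever the window [8]. The situation is different for the space $L^2(K)$ of functions supported in a compact set $K$. Put $g_\omega(t)=g(t-\omega)\overline{g(t)}$. The main theorem of Grohs, Liehr and Shafkulovska [11, Thm. 2.1] says that, for continuous $g$, the product $\Lambda\times\Gamma$ is a uniqueness set for $L^2(K)$ under two conditions: the exponentials with frequencies in $\Gamma$ are complete in $L^2(K-K)$, and the $\Lambda$-translates of $g_\omega$ are complete in $C(K)$ for each $\omega\in K-K$. The authors ask which windows admit a lattice as a uniqueness set. They find one for Gaussians, for bandlimited windows, and for products of a Gaussian with a function of exponential type.

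That theorem extends the Gaussian results of [9, 19]. For the univariate Gaussian, two time positions already suffice [18]. Later, Liehr characterized completeness of translates for a polynomial times a Gaussian on the line [16], and the approach was transferred to locally compact abelian groups [1].

These arguments first recover $|V_gf(\lambda,\cdot)|$ from infinitely many samples having *exactly the same* time coordinate $\lambda$. This step is lost when the sampling points are moved independently, however slightly. It is also unavailable for a generic lattice, whose points have pairwise different time coordinates. Bandlimited windows are an exception, because the spectrogram is then bandlimited too [11, Prop. 2.3]. The known uniqueness theorems for all of $L^2(\mathbb R^d)$, such as [10] and the recent [5], concern specially constructed sets. Our aims are therefore to

- (a) prove uniqueness for sets with no product or group structure,
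- (b) do so without assuming completeness of translates,
- (c) determine the frequency density and the regularity of the window that this requires.

Call $U$ *$\delta$-dense in $Y$* if every point of $Y$ lies within distance $\delta$ of a point of $U$. We address the following question.

**Problem 1.2.** Fix a window $g$, a compact set $K$ and a ball $B\subseteq\mathbb R^d$. Is there $\delta>0$ such that every set that is $\delta$-dense in $B\times\mathbb R^d$ is a uniqueness set for $L^2(K)$?

## 2. Main results

Throughout, $K\subseteq\mathbb R^d$ is compact with $D=\operatorname{diam}K>0$, and $B\subseteq\mathbb R^d$ is an arbitrary open ball. Translating a signal translates its spectrogram, so we assume $0\in K$. We write $B(x,r)$ for closed balls and $Q_R=[-R,R]^d$.

### 2.1. Uniqueness-sampling relation

Our windows belong to the classes
$$\mathcal W_a=\{g\in L^2(\mathbb R^d)\setminus\{0\}:\ e^{2\pi a|\cdot|}\hat g\in L^2(\mathbb R^d)\},\qquad \mathcal W=\bigcap_{a>0}\mathcal W_a .$$
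The class $\mathcal W$ contains all nonzero bandlimited functions, and all products of a decaying Gaussian with a nonzero function of exponential type, including the Hermite functions. It also contains $e^{-|t|^{2k}}$ for $k\in\mathbb N$, and the convolution of any nonzero $L^2$ function with a Gaussian. A subclass of $\mathcal W$ is considered in [12].

For compact $\Omega$, let $PW_\Omega$ be the space of $L^2$ functions with spectrum in $\Omega$. We call $\Gamma\subseteq\mathbb R^d$ *$L$-sampling for $\Omega$* if
$$\|\phi\|_\infty\le L\sup_\Gamma|\phi|,\qquad \phi\in PW_\Omega .$$
This is Beurling's quantitative form of completeness of exponentials. The frequencies that $U\subseteq\mathbb R^{2d}$ samples near the time $x$ form the set
$$U_{x,\delta}=\{\xi:\ (x',\xi)\in U\text{ for some }x'\in B(x,\delta)\}.$$

**Theorem 2.1.** *Let $g\in\mathcal W$, let $\Omega$ be a compact neighbourhood of $K-K$, and let $L\ge1$. There is $\delta>0$ with the following property. If $U\subseteq\mathbb R^{2d}$ is any set such that $U_{x,\delta}$ is $L$-sampling for $\Omega$ for every $x\in B$, then $U$ is a uniqueness set for $L^2(K)$ with window $g$.*

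No two points of $U$ need share a coordinate. The number $\delta$ depends only on $g,K,B,\Omega,L$, but our proof gives no explicit value for it.

### 2.2. Irregular sets and lattices

The first consequence is a phaseless counterpart of Beurling's covering theorem. It settles Problem 1.2 for all $g\in\mathcal W$.

**Corollary 2.2.** *Let $g\in\mathcal W$ and $0<\rho<1/(4D)$. There is $\delta>0$ such that every set which meets all the sets*
$$B(x,\delta)\times B(\xi,\rho),\qquad x\in B,\ \xi\in\mathbb R^d,$$
*is a uniqueness set for $L^2(K)$ with window $g$.*

The second answers the lattice question [11, Problem 1.2] for all $g\in\mathcal W$. It gives a condition on the dual lattice $U^*$, of the kind obtained in [11, Prop. 2.3] for bandlimited windows only.

**Corollary 2.3.** *Let $g\in\mathcal W$ and let $\Omega$ be a compact neighbourhood of $K-K$. There is $T>0$ such that a lattice $U\subseteq\mathbb R^{2d}$ is a uniqueness set for $L^2(K)$ with window $g$ whenever $Q_T\times\Omega$ lies in a fundamental domain of $U^*$.*

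### 2.3. Larger classes of windows

For a fixed $K$, a finite exponential rate is enough, and most frequencies may be omitted. The upper and lower densities of a measurable set $Y\subseteq\mathbb R^d$ are the upper and lower limits of $|Y\cap Q_R|/|Q_R|$ as $R\to\infty$.

**Proposition 2.4.** *There is a constant $\kappa_d$ such that the following holds. Let $0<\varepsilon<1$ and $g\in\mathcal W_a$ with $a\ge\kappa_dD/\varepsilon$. Then there is $\delta>0$ such that, for every $Y\subseteq\mathbb R^d$ of upper density greater than $\varepsilon$, every set that is $\delta$-dense in $B\times(Y+B(0,1))$ is a uniqueness set for $L^2(K)$ with window $g$.*

For example, suppose that $\operatorname{dist}((x,\xi),U)\to0$ as $|\xi|\to\infty$, uniformly in $x\in B$ and however slowly. Then $U$ is a uniqueness set for all $K$ and all $g\in\mathcal W$ at once.

Theorem 2.1 asks more of the window than [11, Thm. 2.1] does. On product sets, our method also applies to merely continuous windows. Let $\Delta_r\subseteq\mathbb C^{2d}$ be the closed polydisc of radius $r$ about $0$, with coordinates $(t,\omega)$ and supremum norm $\|\cdot\|_r$. Put $t_0=1$.

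**Proposition 2.5.** *There are $r\ge D$ and $\varepsilon_0>0$, depending only on $d$ and $D$, with the following property. Let $g\in C(\mathbb R^d)$, and let the exponentials with frequencies in $\Gamma$ be complete in $L^2(K-K)$. Suppose that $\Phi_0,\dots,\Phi_d$ are holomorphic near $\Delta_r$ with $\|\Phi_j-t_j\|_r\le\varepsilon_0$. If, for all $\omega\in K-K$, each $\Phi_j(\cdot,\omega)$ lies in the closed span in $C(K)$ of the $\Lambda$-translates of $g_\omega$, then $\Lambda\times\Gamma$ is a uniqueness set for $L^2(K)$ with window $g$.*

The translates thus have to reproduce only $d+1$ functions. The choice $\Phi_j=t_j$ recovers [11, Thm. 2.1].

### 2.4. Sharpness

**Proposition 2.6.**

1. *Let $K$ be a ball, $g(t)=e^{-\pi|t|^2}$ and $\rho>1/(4D)$. Then $\{(x,\xi):\xi_1\in2\rho\mathbb Z\}$ is not a uniqueness set for $L^2(K)$.*
2. *For every $a>0$ there is a positive Schwartz function $g\in\mathcal W_a$ for which Problem 1.2 has a negative answer, with $K=Q_{20a}$ and every ball $B$.*

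By (1), the constant $1/4$ in Corollary 2.2 cannot be increased. By (2), the class $\mathcal W$ cannot be replaced by any $\mathcal W_a$ in Theorem 2.1, and the linear dependence on $D$ in Proposition 2.4 is of the right order. In particular, real analyticity of the window does not suffice.

## 3. Proof and consequences of Theorem 2.1

The main step is to show that, near most frequencies, the difference of two spectrograms obeys a growth bound that is independent of the signals. A bandlimited multiplier then suppresses the remaining frequencies.

Constants $C_d$ depend only on $d$. Constants $C$ may depend on the fixed data, but never on the signals $f,h$ or on the frequency $\xi$. We write $F^*(z)=\overline{F(\bar z)}$.

We use the Remez inequality of Brudnyi and Ganzburg [4], combined with the Bernstein–Walsh inequality, in the following form. If $p$ is a polynomial of degree at most $n$, and $E\subseteq Q_R$ has $|E|\ge|Q_R|/2$, then
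$$|p(z)|\le\big(C_d(1+|z|/R)\big)^n\sup_E|p|,\qquad z\in\mathbb C^d.\tag{3.1}$$
The Remez inequality is also used for phase retrieval in [5].

### 3.1. Growth at most points

The next two lemmas follow the idea of Donnelly and Fefferman [6] that a global growth bound forces controlled local growth at most places. The univariate step adapts a classical proof of Kolmogorov's weak type inequality [7, Ch. III].

**Lemma 3.1.** *Let $p$ be a polynomial on $\mathbb C^d$ of degree at most $n$, and let $A,R>0$. For all $\xi\in Q_R$ outside a set of measure at most $C_dnR^{d-1}/A$,*
$$|p(\xi+z)|\le|p(\xi)|e^{A|z|},\qquad z\in\mathbb C^d .$$

*Proof.* First let $d=1$. We may assume $\deg p=n\ge1$. Obtain $q$ from $p$ by reflecting the zeros in the upper half-plane across $\mathbb R$. Then $|q|=|p|$ on $\mathbb R$, and $|p(x+iy)|\le|q(x+iy')|$ for $y'\ge|y|$.

In the upper half-plane $\psi=iq'/q$ has positive real part. With $b=A/\sqrt2$, the function $v=\operatorname{Re}\frac{\psi}{\psi+b}$ is harmonic, $0\le v\le1$, and $v\ge\frac12$ exactly where $|\psi|\ge b$. It is the Poisson integral of its boundary values, whose integral is $\lim_{y\to\infty}\pi yv(iy)=\pi n/b$.

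The nontangential maximal function is of weak type $(1,1)$. Hence, for $\xi$ outside a set of measure $C_1n/A$, we have $|q'/q|<b$ in the cone $\{x+iy:|x-\xi|\le y,\ y>0\}$. For these $\xi$,
$$|p(\xi+z)|\le|q(\xi+\operatorname{Re}z+i|z|)|\le|p(\xi)|e^{\sqrt2b|z|}.$$

For general $d$, fix $b>0$ and apply this on all lines of direction $\theta\in Q_1\setminus\{0\}$. The estimate
$$|p(\xi+\zeta\theta)|\le|p(\xi)|e^{b|\zeta|},\qquad\zeta\in\mathbb C,$$
holds for $\xi\in Q_R$ outside a set of measure $C_dnR^{d-1}/b$. By Fubini's theorem, for $\xi$ outside a set of twice this measure, it holds for $\theta$ in a subset of $Q_1$ of at least half measure.

For such $\xi$, expand $p(\xi+z)=\sum p_j(z)$ into homogeneous polynomials. Cauchy's estimate gives $|p_j(\theta)|\le|p(\xi)|(eb/j)^j$ on that subset. By (3.1) and homogeneity, $|p_j(z)|\le|p(\xi)|(C_db|z|)^j/j!$ on $\mathbb C^d$. Sum over $j$ and take $b=A/C_d$. ∎

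Call $\xi\in\mathbb R^d$ *$A$-regular* for an entire function $P$ if
$$|P(\xi+z)|\le3|P(\xi)|e^{A|z|},\qquad z\in\mathbb C^d .$$
Every point is regular for $P=0$. Any other $P$ is nonzero at its regular points.

**Lemma 3.2.** *Let $P\neq0$ be entire with $|P(z)|\le Me^{\sigma|\operatorname{Im}z|}$, where $\sigma>0$.*

1. *For every $c>0$, $|\{\xi\in Q_R:|P(\xi)|<e^{-cR}\}|=o(R^d)$.*
2. *If $A\ge e^2\sigma$, the points that are not $A$-regular for $P$ have upper density at most $C_d\sigma/A$.*

*Proof.* (1) For almost every unit vector $\theta$, the function $s\mapsto P(s\theta)$ is not identically zero. It is bounded on $\mathbb R$ and of exponential type, so $\int_{\mathbb R}\log^-|P(s\theta)|(1+s^2)^{-1}ds<\infty$, see [15]. Therefore
$$\int_0^{\sqrt dR}\log^-|P(s\theta)|\,ds=o(R^2),$$
and the set in question meets the ray of direction $\theta$ in length $o(R)$. Polar coordinates and dominated convergence give the claim.

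(2) The homogeneous parts of $P$ satisfy $|P_j(z)|\le M(e\sigma|z|)^j/j!$. Hence its Taylor polynomial $p$ of degree $n$ satisfies $|P(z)-p(z)|\le Me^{-n+e^2\sigma|z|}$. For $n=\lceil(e^2\sqrt d+2)\sigma R\rceil$ and $\xi\in Q_R$, we get
$$|(P-p)(\xi+z)|\le Me^{-2\sigma R}e^{A|z|}.$$
By (1), $Me^{-2\sigma R}\le|P(\xi)|$ outside a set of measure $o(R^d)$. Every such $\xi$ at which the conclusion of Lemma 3.1 holds for $p$ is $A$-regular for $P$. ∎

We also need a version of the classical minimum modulus estimate.

**Lemma 3.3.** *Let $\phi$ be entire on $\mathbb C$ with $\phi(0)=1$ and $|\phi(\zeta)|\le M$ for $|\zeta|\le8$. There is $s\in[1,2]$ such that $|\phi|\ge M^{-6}$ on the circle $|\zeta|=s$ and on one of its radii.*

*Proof.* Write $\phi=\phi_0\prod_{j=1}^n(1-\zeta/\zeta_j)$, where the $\zeta_j$ are the zeros in $|\zeta|<4$. Jensen's formula gives $2^n\le M$. The maximum principle gives $|\phi_0|\le M$ on $|\zeta|\le8$. Harnack's inequality for $\log(M/|\phi_0|)$ then gives $|\phi_0|\ge M^{-2}$ on $|\zeta|\le2$.

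On the ray of angle $\vartheta$, the product has modulus at least $\prod|\sin(\vartheta-\arg\zeta_j)|$. Since $\log|\sin|$ has mean $-\log2$, this is at least $2^{-n}\ge M^{-1}$ for some $\vartheta$.

By Chebyshev's bound for monic polynomials, $\prod|s-|\zeta_j||\ge4^{-n}$ for some $s\in[1,2]$. On $|\zeta|=s$, the product therefore has modulus at least $16^{-n}\ge M^{-4}$. ∎

### 3.2. Differences of spectrograms

For $f,h\in L^2(K)$ with $f\not\sim h$, the kernel $k(t,s)=f(t)\overline{f(s)}-h(t)\overline{h(s)}$ is nonzero. For functions $\Phi(t,\omega)$ define
$$\mathcal L_\xi(\Phi)=\iint k(t,s)\,\Phi(t,t-s)\,e^{-2\pi i\xi\cdot(t-s)}\,dt\,ds,\qquad N(\xi)=\max_{0\le j\le d}|\mathcal L_\xi(t_j)| .$$
The quantity $N$ compares $|\hat f|^2$ and $\overline{\hat f}\,\nabla\hat f$ with the same expressions for $h$. It is a familiar fact that data of this type determine $f$, compare [14]. The next lemma is a quantitative version, valid at a single frequency.

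**Lemma 3.4.** *There is a constant $c_d\geq 1$ such that, for $0<\varepsilon<1$ and $r=c_dD/\varepsilon$, the following holds with $C=C(d,D,\varepsilon)$. For all $f\not\sim h$ in $L^2(K)$ there is a set $E$ of lower density at least $1-\varepsilon$ such that, for $\xi\in E$,*
$$N(\xi)>0\qquad\text{and}\qquad|\mathcal L_\xi(\Phi)|\le CN(\xi)\|\Phi\|_r$$
*whenever $\Phi$ is holomorphic near $\Delta_r$.*

*Proof.* Put $F=\hat f$, $H=\hat h$ and $W=F\nabla H-H\nabla F$. Apply Lemma 3.2 with $\sigma=4\pi D$ and $A=C_dD/\varepsilon$, where $C_d$ is large. The set $E$ of points that are $A$-regular for $F$, $H$ and all components of $W$ then has lower density at least $1-\varepsilon$.

Fix $\xi\in E$. By symmetry we may assume $|H(\xi)|\le|F(\xi)|$. Then $F(\xi)\ne0$, since $F$ and $H$ are not both zero. Set
$$c=\frac{H(\xi)}{F(\xi)},\qquad\phi(z)=\frac{F(\xi+z)}{F(\xi)},\qquad u(z)=\frac{(H-cF)(\xi+z)}{F(\xi)},\qquad w=|\nabla u(0)| .$$
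Thus $\phi(0)=1$, $u(0)=0$, and $\phi\nabla u-u\nabla\phi=W(\xi+\cdot)/F(\xi)^2$. Regularity gives
$$|\phi(z)|\le3e^{A|z|},\qquad|u(z)|\le6e^{A|z|},\qquad|(\phi\nabla u-u\nabla\phi)(z)|\le3we^{A|z|}.\tag{3.2}$$

**Step 1.** Fix $z$ and apply Lemma 3.3 to $\zeta\mapsto\phi(\zeta z)$ with $M=3e^{8A|z|}$. On the resulting radius and circle, the derivative of $\zeta\mapsto(u/\phi)(\zeta z)$ has modulus at most $3|z|we^{2A|z|}M^{12}$. Integrating from $0$ along paths of length at most $9$ gives $|u(\zeta z)|\le27|z|we^{2A|z|}M^{13}$ on the circle. By the maximum principle,
$$|u(z)|\le Cwe^{107A|z|}.\tag{3.3}$$

**Step 2.** Consider
$$Z(z,z')=\mathcal L_\xi\big(e^{-2\pi i((z-z')\cdot t+z'\cdot\omega)}\big)=F(\xi+z)F^*(\xi+z')-H(\xi+z)H^*(\xi+z').$$
In terms of $\phi$ and $u$,
$$\frac{Z(z,z')}{|F(\xi)|^2}=(1-|c|^2)\phi(z)\phi^*(z')-c\phi(z)u^*(z')-\bar cu(z)\phi^*(z')-u(z)u^*(z').\tag{3.4}$$
At the origin, this expression has value $1-|c|^2$ and $z$-gradient $(1-|c|^2)\nabla\phi(0)-\bar c\nabla u(0)$. Both have modulus at most $CN(\xi)/|F(\xi)|^2$ by the definition of $N$.

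Cauchy's estimate and (3.2) give $|\nabla\phi(0)|+w\le C$. In particular $w\le|c|w+C(1-|c|^2)$. It follows that
$$|F(\xi)|^2(1-|c|^2+w)\le CN(\xi).$$
Inserting (3.2) and (3.3) into (3.4), we obtain
$$|Z(z,z')|\le CN(\xi)e^{107A(|z|+|z'|)}.$$
Since $k\ne0$, this forces $N(\xi)>0$.

**Step 3.** Write $v=(t,\omega)$. Step 2 gives $|\mathcal L_\xi(e^{y\cdot v})|\le CN(\xi)e^{107A\|y\|_1}$ for $y\in\mathbb C^{2d}$. Cauchy's estimate with radii $\alpha_i/(107A)$ yields
$$|\mathcal L_\xi(v^\alpha)|\le CN(\xi)(107eA)^{|\alpha|}.$$
Take $r=214eA>D$. The Taylor coefficients of $\Phi$ are at most $r^{-|\alpha|}\|\Phi\|_r$ in modulus, and its series converges uniformly on $K\times(K-K)$. Summation over $\alpha$ completes the proof. ∎

Next we prove the completeness property that replaces the assumption on translates in [11]. It holds automatically, because the coefficients may depend on $\omega$. Define
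$$G_x(t,\omega)=g(t-x-\omega)\,g^*(t-x),\qquad x\in\mathbb R^d.$$
This is the holomorphic extension of $g_\omega(t-x)$.

**Lemma 3.5.** *Let $g\in\mathcal W_a$ and $a>2\sqrt d\,r$. The closed span $\mathcal X$ in $C(\Delta_r)$ of the functions $\omega^\alpha G_x$, with $\alpha\in\mathbb N_0^d$ and $x\in B$, contains $t_0,\dots,t_d$.*

*Proof.* The function $g$ is holomorphic for $|\operatorname{Im}z|<a$ and bounded on each smaller tube, and the norms $\|g(\cdot+iy)\|_2$ are bounded for $|y|<a$. Let $\Delta'\subseteq\mathbb C^d$ be the closed polydisc of radius $r$. By Taylor expansion, $\mathcal X$ is invariant under multiplication by functions of $\omega$ that are holomorphic near $\Delta'$.

**Step 1.** If a measure $\mu$ on $\Delta_r$ annihilates $\mathcal X$, then $x\mapsto\int G_x\,d\mu$ is real analytic and vanishes on $B$. Hence $G_x\in\mathcal X$ for all $x\in\mathbb R^d$. The sub-mean value inequality for $|g|^2$ shows that $\int\|G_x\|_r\,dx<\infty$. With $e_y(t)=e^{2\pi iy\cdot t}$ and $y\in\mathbb R^d$, we obtain
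$$\int G_x(t,\omega)e_y(x)\,dx=\mathcal A_y(\omega)e_y(t)\in\mathcal X,\qquad\text{where }\mathcal A_y(\omega)=\widehat{g_\omega}(y).\tag{3.5}$$
The identity follows by a change of variables for real $t$, and by analytic continuation in general.

The function $\mathcal A_y(\omega)$ is jointly continuous, and holomorphic in $\omega$ near $\Delta'$. For each $\omega\in\Delta'$, the integrable function $g_\omega$ is a product of two nonzero real analytic functions. So $\mathcal A_y(\omega)\ne0$ for some $y$. By compactness, some $\mathcal A_{y_1},\dots,\mathcal A_{y_m}$ have no common zero on an open polydisc containing $\Delta'$.

By Cartan's theorem, finitely many holomorphic functions without common zeros on a polydisc generate the unit ideal [13, Ch. VII]. Thus $\sum_jb_j\mathcal A_{y_j}=1$ with holomorphic $b_j$. Raising this identity to the power $mn$ gives holomorphic $b_{j,n}$ with
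$$\sum_jb_{j,n}\mathcal A_{y_j}^n=1,\qquad\sup_{\Delta'}|b_{j,n}|\le C^n.\tag{3.6}$$

**Step 2.** Let $y,v\in\mathbb R^d$, $0\le l<n$ and $s>0$. By (3.5) and the binomial theorem,
$$\Big(\prod_{j=0}^{n-1}\mathcal A_{y+jsv}\Big)\,e_y\,\Big(\frac{e_{sv}-1}{s}\Big)^l\in\mathcal X .$$
Letting $s\to0$ shows that $\mathcal A_y^n\,e_y\,(v\cdot t)^l\in\mathcal X$.

Now fix $\eta\in\mathbb R^d$, take $y=y_j$ and $v=\eta-y_j$, and approximate $e_v$ by its Taylor polynomial of degree $n-1$. This gives $\operatorname{dist}(\mathcal A_{y_j}^ne_\eta,\mathcal X)\le C_\eta^n/n!$. By (3.6),
$$\operatorname{dist}(e_\eta,\mathcal X)\le m(CC_\eta)^n/n!\longrightarrow0 .$$
So $e_\eta\in\mathcal X$ for all $\eta$. Evaluate and differentiate at $\eta=0$. ∎

Put $S=|V_gf|^2-|V_gh|^2$. For each $x$, the function $S(x,\cdot)$ belongs to $PW_{K-K}$, and
$$S(x,\xi+z)=\mathcal L_\xi\big(G_x\,e^{-2\pi iz\cdot\omega}\big),\qquad z\in\mathbb C^d.\tag{3.7}$$
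This is a form of the identity on which the proof in [11] rests.

**Lemma 3.6.** *Let $\kappa_d=3\sqrt d\,c_d$, $0<\varepsilon<1$, and $g\in\mathcal W_a$ with $a\ge\kappa_dD/\varepsilon$. There are a finite set $\Lambda\subseteq B$ and a constant $C$ with the following property. For all $f\not\sim h$ in $L^2(K)$ there is a set $E$ of lower density at least $1-\varepsilon$ such that, for $\xi\in E$, the number*
$$M(\xi)=\max_{\lambda\in\Lambda}\ \max_{z\in\mathbb C^d,\,|z|\le1}|S(\lambda,\xi+z)|$$
*is positive and*
$$|S(x,\xi+z)|+|\nabla_xS(x,\xi+z)|\le Ce^{C|z|}M(\xi),\qquad x\in\mathbb R^d,\ z\in\mathbb C^d.\tag{3.8}$$

*Proof.* Take $r$ and $E$ from Lemma 3.4, and call the constant there $C_0$. Both $\|G_x\|_r$ and $\|\nabla_xG_x\|_r$ are bounded in $x$. By (3.7), the left side of (3.8) is therefore at most $Ce^{C|z|}N(\xi)$.

By Lemma 3.5 there are finite linear combinations $\Phi_j$ of functions $\omega^\alpha G_\lambda$, $\lambda\in B$, with $\|\Phi_j-t_j\|_r\le1/(2C_0)$. They do not depend on $f,h$. Let $\Lambda$ be the set of points $\lambda$ that occur in them. Lemma 3.4 gives
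$$N(\xi)\le\max_j|\mathcal L_\xi(\Phi_j)|+\tfrac12N(\xi).$$
By (3.7), $\mathcal L_\xi(\omega^\alpha G_\lambda)=(-2\pi i)^{-|\alpha|}\partial_\xi^\alpha S(\lambda,\xi)$. Cauchy's estimate now yields $0<N(\xi)\le CM(\xi)$. ∎

### 3.3. Proof of Theorem 2.1

**Step 1: constants.** Choose $\tau>0$ with $(K-K)+Q_\tau\subseteq\Omega$, and put $\sigma=2\pi\max_{\omega\in\Omega}|\omega|$. Choose $\ell\in\mathbb N$ with
$$(\sigma\sqrt d)^\ell/\ell!\le1/(2L).$$
Let $T$ be a large integer depending only on $d$, to be specified in Step 3. Choose $\varepsilon\in(0,1)$ with $2\varepsilon(2T\ell)^d\le\tau^d/d!$, and take $\Lambda$ from Lemma 3.6. The number $\delta$ will depend only on these choices.

Suppose that $U$ satisfies the hypothesis and that $S$ vanishes on $U$ for some $f\not\sim h$ in $L^2(K)$. Let $E$ be the set given by Lemma 3.6.

**Step 2: the multiplier.** Let $R$ be a large integer, which may depend on $f$ and $h$, and put $n=\lfloor\tau R\rfloor$. Divide $Q_{TR}$ into unit cubes, and call a cube *bad* if it misses $E$. There are at most $2\varepsilon(2TR)^d$ bad cubes.

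The polynomials of degree at most $n$ form a space of dimension $\binom{n+d}{d}>(\tau R)^d/d!$. Vanishing to order $\ell$ at a point imposes at most $\ell^d$ linear conditions. Hence some polynomial $p\neq0$ of degree at most $n$ vanishes to order $\ell$ at the centre of every bad cube. Define
$$m(\xi)=p(\xi)\prod_{j=1}^d\Big(\frac{\sin(\xi_j/R)}{\xi_j/R}\Big)^{2n},\qquad\phi_\lambda=m\,S(\lambda,\cdot),\qquad\mu=\max_{\lambda\in\Lambda}\|\phi_\lambda\|_\infty .$$
Then $m\in PW_{Q_\tau}$, so $\phi_\lambda\in PW_\Omega$. Since $M>0$ on $E$, some $S(\lambda_0,\cdot)$ with $\lambda_0\in\Lambda$ is nonzero, and thus $\mu>0$. We will show that
$$|\phi_\lambda(\gamma)|\le\frac{\mu}{2L},\qquad\lambda\in\Lambda,\ \gamma\in U_{\lambda,\delta}.\tag{3.9}$$
The sampling hypothesis then gives $\mu\le\mu/2$, a contradiction.

**Step 3: $\gamma\notin Q_{TR}$.** By Lemma 3.2(1), for large $R$ we have $|S(\lambda_0,\cdot)|\ge e^{-n}$ on at least half of $Q_R$. On $Q_R$ each sine quotient exceeds $\frac12$. So $|p|\le(4^de)^n\mu$ on that half. With $s=\|\gamma\|_\infty/R\ge T$, inequality (3.1) gives
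$$|m(\gamma)|\le(C_ds)^ns^{-2n}\mu\le2^{-n}\mu,$$
provided that $T\ge2C_d$. This fixes $T$. Since $S$ is bounded, (3.9) follows for large $R$.

**Step 4: $\gamma$ lies in a bad cube.** Let $\xi_0$ be its centre. The function $s\mapsto\phi_\lambda(\xi_0+s(\gamma-\xi_0))$ has exponential type at most $\sigma\sqrt d$, is bounded by $\mu$ on $\mathbb R$, and vanishes to order $\ell$ at $0$. Bernstein's inequality and Taylor's formula give $|\phi_\lambda(\gamma)|\le\mu(\sigma\sqrt d)^\ell/\ell!$, which implies (3.9).

**Step 5: $\gamma$ lies in a cube containing some $\xi\in E$.** We have $S(x,\gamma)=0$ for some $x\in B(\lambda,\delta)$. By (3.8),
$$|S(\lambda,\gamma)|\le C\delta M(\xi).\tag{3.10}$$

Choose $\lambda'\in\Lambda$ and $z_0\in\mathbb C^d$ with $|z_0-\xi|\le1$ and $|S(\lambda',z_0)|=M(\xi)$. Put $z(\zeta)=z_0+\zeta(\gamma-z_0)$. By (3.8), the quotient $S(\lambda',z(\zeta))/S(\lambda',z_0)$ is bounded by $C$ for $|\zeta|\le8$. Lemma 3.3 provides a circle $|\zeta|=s\in[1,2]$ on which $|S(\lambda',z(\zeta))|\ge M(\xi)/C$.

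Since $|\phi_{\lambda'}(z)|\le\mu e^{\sigma|\operatorname{Im}z|}$, we have $|m(z(\zeta))|\le C\mu/M(\xi)$ on this circle. By the maximum principle the same bound holds at $\zeta=1$, so
$$|m(\gamma)|\le C\mu/M(\xi).$$
Together with (3.10), this gives $|\phi_\lambda(\gamma)|\le C\delta\mu$, where $C$ is independent of $f,h,U,R$ and $\delta$. The choice $\delta=1/(2LC)$ proves (3.9) and the theorem. ∎

### 3.4. Consequences

*Proof of Corollary 2.2.* Choose $D'>D$ with $\rho D'<\frac14$. Beurling's theorem [3], in the form of [17, Thm. 3], states that any $\Gamma$ with $\Gamma+B(0,\rho)=\mathbb R^d$ is $L$-sampling for $B(0,D')$, with $L=1/\cos(2\pi\rho D')$. Each $U_{x,\delta}$ with $x\in B$ is such a set. Apply Theorem 2.1 with $\Omega=B(0,D')$. ∎

*Proof of Corollary 2.3.* Choose $\tau>0$ with $(K-K)+Q_{2\tau}\subseteq\Omega$, and let $\Omega_0=(K-K)+Q_\tau$. Fix Schwartz functions $\chi,\psi$ with $\int\chi=1$, $\operatorname{supp}\hat\chi\subseteq Q_1$, $\hat\psi=1$ on $\Omega_0$, and $\operatorname{supp}\hat\psi\subseteq\Omega$.

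By hypothesis, $U^*$ meets $Q_{2T}\times(\Omega-\Omega)$ only at $0$. If $v$ is the covolume of $U$, Poisson's formula gives $v\sum_U\Psi=\int\Psi$ for every Schwartz function $\Psi$ with spectrum in that set.

Apply this first to translates of $\Psi_0(Tx,\xi)$, where $\Psi_0\ge\mathbf 1_{Q_1\times Q_1}$ is a fixed Schwartz function with spectrum in $Q_1\times Q_\tau$. It follows that each translate of $Q_{1/T}\times Q_1$ contains at most $C/(vT^d)$ points of $U$. A second application gives, for $\phi\in PW_{\Omega_0}$ and all $x_0,\xi_0$,
$$\phi(\xi_0)=vT^d\sum_{(x,\xi)\in U}\chi(T(x-x_0))\,\psi(\xi_0-\xi)\,\phi(\xi).$$
Split the sum according to whether $|x-x_0|\le\delta$. The counting bound and the decay of $\chi,\psi$ yield
$$\|\phi\|_\infty\le C\sup_{U_{x_0,\delta}}|\phi|+\frac{C}{T\delta}\|\phi\|_\infty,$$
with $C\geq1$ independent of $U,T,\delta$. Take $\delta$ from Theorem 2.1 for $\Omega_0$ and $L=2C$, and then put $T=2C/\delta$. ∎

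## 4. Proof and discussion of Propositions 2.4–2.6

### 4.1. Larger classes of windows

*Proof of Proposition 2.4.* Let $C$ be the constant in (3.8). By Montel's theorem and the identity theorem, there is $c>0$ with the following property: an entire function $\psi$ with $|\psi(z)|\le Ce^{C|z|}$ and $\max_{|z|\le1}|\psi|=1$ has modulus at least $c$ at some real point of the unit ball.

Let $f\not\sim h$. The set $E$ of Lemma 3.6 meets $Y$, say at $\xi$. Then $|S(\lambda,\xi')|\ge cM(\xi)$ for some $\lambda\in\Lambda$ and $\xi'\in B(\xi,1)$. By (3.8) and Cauchy's estimate, the full gradient of $S$ is at most $C'M(\xi)$ within distance $1$ of $(\lambda,\xi')$. Hence $S$ has no zero within distance $\delta=\min(1,c/(2C'))$ of this point, and it cannot vanish on a set as in the statement. ∎

*Proof of Proposition 2.5.* Take $r$ and $C$ from Lemma 3.4 with $\varepsilon=\frac12$, and put $\varepsilon_0=1/(2C)$. Suppose that $f\not\sim h$ and $S=0$ on $\Lambda\times\Gamma$. For $\lambda\in\Lambda$, the function $S(\lambda,\cdot)$ is the Fourier transform of
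$$\omega\mapsto\int k(t,t-\omega)\,g_\omega(t-\lambda)\,dt .$$
This function is continuous and supported in $K-K$. As in [11], completeness of the exponentials forces it to vanish. Thus $k(\cdot,\cdot-\omega)\in L^1(K)$ annihilates each $\Phi_j(\cdot,\omega)$, and $\mathcal L_\xi(\Phi_j)=0$ for all $\xi$. For $\xi\in E$ we get the contradiction
$$0<N(\xi)=\max_j|\mathcal L_\xi(t_j-\Phi_j)|\le\tfrac12N(\xi).\qquad∎$$

### 4.2. The constant $1/4$

Let $\varphi(t)=e^{-\pi|t|^2}$. For compactly supported $p\in L^2$,
$$V_\varphi(p/\varphi)(x,\xi)=e^{-\pi|x|^2}\hat p(\xi+ix).\tag{4.1}$$

*Proof of Proposition 2.6(1).* We adapt the construction of Alaifari and Wellershoff [2]. The vector $b=(1/(4\rho),0,\dots,0)$ has length less than $D$. So there is $u\ne0$ such that $u$ and $u(\cdot-b)$ have disjoint supports in $K$. The functions $f_\pm=(u\pm iu(\cdot-b))/\varphi$ are not equivalent, and
$$V_\varphi f_\pm(x,\xi)=e^{-\pi|x|^2}\hat u(\xi+ix)\big(1\pm ie^{2\pi b\cdot x}e^{-2\pi ib\cdot\xi}\big).$$
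For $\xi_1\in2\rho\mathbb Z$ the two brackets are complex conjugates. ∎

**Remark 4.1.** The case $\rho=1/(2D)$ shows that the frequency lattice $D^{-1}\mathbb Z^d$ in [11, Prop. 2.2 and Lem. 3.2] should read $(2D)^{-1}\mathbb Z^d$. This does not affect [11, Thm. 2.1].

### 4.3. Exponential decay is not enough

*Proof of Proposition 2.6(2).* By dilation it suffices to treat $a=1/20$. We may also take $d=1$: in higher dimensions, tensor the window with a Gaussian and both signals with the indicator function of a cube.

**Step 1: window and signals.** For $j\ge2$ let $n_j=2^{2^j}$, $\nu_j=\pi n_j/8$ and $\epsilon_j=(5/6)^{n_j}$. Put
$$g(t)=\varphi(t)\Big(1+2\sum_{j\geq 2}\epsilon_j\cos(2\pi\nu_jt)\Big)=\varphi(t)\sum_\nu\theta_\nu e^{2\pi i\nu t}.$$
This is a positive Schwartz function. It lies in $\mathcal W_{1/20}$, because $\epsilon_j\le e^{-0.46\nu_j}$ and $2\pi/20<0.46$.

For $n=n_j$, define $p,q\in L^2[-1,1]$ by
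$$\hat p(z)=J(z)\cos^n(z/n),\qquad\hat q(z)=J(z)\sin^n(z/n),\qquad J(z)=\int_0^1e^{-(n^2+iz)s}\,ds .$$
Evaluating the integral shows that, uniformly in $\xi\in\mathbb R$ and $n$,
$$\Big|\frac{J(\xi+z)}{J(\xi)}\Big|\le C(1+|z|)e^{|\operatorname{Im}z|},$$
and that this quotient is $1+O(1/n)$ for $|z|\le n$.

The functions $f=(p+q)/\varphi$ and $h=(p-q)/\varphi$ are not equivalent. Given $B$ and $\delta$, we claim that the zero set of $S$ is $\delta$-dense in $B\times\mathbb R$ for some $j$. This will prove the statement.

Suppose not. Then for every large $j$, the function $S(\cdot,\xi)$ has constant sign on an interval $I$ of length $\delta$, for some $\xi$ with $\operatorname{dist}(\xi,\frac{\pi n}2\mathbb Z)\ge\delta/2$. The intervals $I$ stay in a bounded set. Let $u=\xi/n$ modulo $\pi$. We treat the case $\delta/(2n)\le u\le\pi/4$. The other three cases follow by interchanging $p$ with $q$, or the signs $+$ and $-$ below, or both.

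**Step 2: the dominant terms.** By (4.1), $S(x,\xi)$ is a positive multiple of $\operatorname{Re}(\mathcal P(x)\overline{\mathcal Q(x)})$, where
$$\mathcal P(x)=\sum_\nu\theta_\nu e^{2\pi i\nu x}\,\frac{\hat p(\xi+\nu+ix)}{J(\xi)}$$
and $\mathcal Q$ is formed in the same way from $q$. Let $a_0$ and $b_0$ be the parts of these sums with $|\nu|\le\sqrt n$, and put
$$a_\pm(x)=\epsilon_j\cos^n\Big(u\pm\frac\pi8+\frac{ix}n\Big),\qquad b_\pm(x)=\epsilon_j\sin^n\Big(u\pm\frac\pi8+\frac{ix}n\Big).$$
Since $n_{j+1}=n^2$, we have on $I$
$$\mathcal P=a_0+\sum_\pm(1+o(1))a_\pm e^{\pm2\pi i\nu_jx}+O(e^{-3n}),$$
and likewise for $\mathcal Q$ with $b_0,b_\pm$.

Recall that $|\cos(s+iy)|^2=\cos^2s+\sinh^2y$ and $|\sin(s+iy)|^2=\sin^2s+\sinh^2y$. Moreover,
$$\cos^2(u-\tfrac\pi8)-\cos^2(u+\tfrac\pi8)=\sin^2(u+\tfrac\pi8)-\sin^2(u-\tfrac\pi8)=\frac{\sin2u}{\sqrt2}\ge\frac{\delta}{3n}.$$
Hence there is $\beta<1$, independent of $j$, such that on $I$
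$$|a_+|\le\beta|a_-|,\qquad|b_-|\le\beta|b_+|,\qquad|a_-|,|b_+|\ge e^{-2n},\qquad|a_\pm'|\le C|a_-|,\qquad|b_\pm'|\le C|b_+| .$$
Also $|b_0|\le C(\sin u+Cn^{-1/2})^n$, while $\sin u\le0.77\sin(u+\frac\pi8)$ and $0.77<5/6$. Therefore $b_0=o(|b_+|)$.

The entire function $a_0$ satisfies $|a_0(z)|\le Ce^{C\sqrt n|z|}$. Its Taylor polynomial of degree $\lfloor n/\sqrt{\log n}\rfloor$ thus approximates it on $I$ within $O(e^{-3n})$. Lemma 3.1, applied to this polynomial, gives a point $x_0$ in the left half of $I$ at which its growth bound holds with $A=o(\nu_j)$. By Cauchy's estimate,
$$a_0(x)=(1+o(1))a_0(x_0)+O(e^{-3n}),\qquad x_0\le x\le x_0+1/\nu_j .$$

**Step 3: winding numbers.** Divide $\mathcal P$ by $|a_0(x_0)|+|a_-(x_0)|$ and $\mathcal Q$ by $|b_+(x_0)|$. On $[x_0,x_0+1/\nu_j]$ use the variable $\zeta=e^{2\pi i\nu_j(x-x_0)}$. Along a subsequence, the two functions converge uniformly to
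$$P(\zeta)=\alpha_-\zeta^{-1}+\alpha_0+\alpha_+\zeta,\qquad Q(\zeta)=\beta_-\zeta^{-1}+\beta_+\zeta,$$
where
$$|\alpha_0|+|\alpha_-|=1,\qquad|\alpha_+|\le\beta|\alpha_-|,\qquad|\beta_-|<|\beta_+|=1 .$$
After replacing $Q$ by $-Q$ if necessary, $\operatorname{Re}(P\overline Q)\ge0$ on the unit circle.

For $s>0$, the quotient $(P+sQ)/Q$ then has positive real part. So $P+sQ$ has the same winding number as $Q$, namely $1$. The quadratic polynomial $\zeta(P+sQ)$ therefore has two zeros in the unit disc, and Vieta's formulas give
$$|\alpha_-+s\beta_-|\le|\alpha_++s\beta_+|,\qquad|\alpha_0|\le2|\alpha_++s\beta_+| .$$
Letting $s\to0$ gives $|\alpha_-|\le|\alpha_+|\le\beta|\alpha_-|$. Hence $\alpha_-=\alpha_+=0$, and then $\alpha_0=0$. This contradicts $|\alpha_0|+|\alpha_-|=1$. ∎
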